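# Power Prediction in Large-scale Multiple Testing: A Short Proof of the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a study of $p$ hypotheses has too little power, one would like to know what fraction of them would be rejected with $n$ times as many samples. Sarkar (2010) introduced a Fourier estimator of this fraction and bounded its mean squared error by $C n^2p^{-1/n}/\log^2 p$.

We give a short proof of this bound for the same estimator. We bound the error at a single frequency, apply Minkowski's inequality, and integrate two exponentials. No limit is taken, so the result holds for every $n>1$ and every $p\ge2$, with an explicit constant. The original statement also lists the endpoint $n=1$, where the sample is not enlarged. We show that it is false there, and that the correct order is $1/p$.

## 1 Introduction

A microarray study tests thousands of genes at once, often on few subjects. Many real effects are then too weak to be detected. Before paying for a study $n$ times as large, the experimenter wants to forecast its results from the $p$ test statistics already in hand.

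The basic quantity in such a forecast is the *positive rate* $PR$, the expected fraction of hypotheses that the larger study will reject. Together with the proportion of non-null effects, it is used to predict power and false discovery rates. In a thesis proposal, Sarkar (2010) constructed an estimator $\widehat{PR}(\tilde\omega)$ by Fourier inversion. The main theorem of that proposal, Theorem 4.1, states that for large $p$,

$$MSE\big(\widehat{PR}(\tilde\omega)\big)\le \frac{C(n,t)\,n^2}{\log^2p}\,p^{-1/n}, \tag{1.1}$$

where $t$ is the rejection threshold. The proportion and the density of the signals are unrestricted.

This paper proves (1.1) in two steps.

- *One frequency at a time.* The root mean squared error at frequency $\xi$, with bias and variance taken together, is at most $\min(1,e^{\xi^2/2}/\sqrt p)$.
- *One integral.* Minkowski's inequality adds up these errors. The resulting integrand decays exponentially on each side of $\xi=\sqrt{\log p}$, and its majorant is integrated exactly.

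Earlier work is reviewed in §2, and §3 sets out the model and the estimator. The results are in §4, including a short application to sparse signals. Some further questions are mentioned in §5, and §6 contains the remaining proofs. The proof of (1.1) consists of Lemma 4.1, inequality (4.1) and §6.1. Labels such as (S4.7) refer to equations in Sarkar (2010).

## 2 Review

Efron (2007) studied power projections from a large collection of $z$-scores. Jin (2008) and Cai and Jin (2010) used the empirical characteristic function to estimate the proportion of non-null effects, and Sarkar (2010) extended this approach to $PR$. Faridani (2024) estimates the gain in power under a larger sample with a different estimator, based on Hermite expansions.

The only earlier proof of (1.1) that we know is in §7.1 of Sarkar (2010). It treats the bias and the variance separately. Each is rescaled by $\xi=\sqrt{\log p}+\eta/(2\sqrt{\log p})$ and passed to a limit by dominated convergence, and the limiting integrals are then estimated. As written, the integrals in (S7.2) and (S7.6) are infinite, because the factor $|1+\eta/(2\log p)|^{-1}$ is not integrable at $\xi=0$. Completing that proof requires a separate treatment of low frequencies, as well as two dominating functions. The proof below needs neither.

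The closest general result is Proposition 2.1 of Butucea and Comte (2009), on linear functionals in deconvolution. For an estimator with a sharp frequency cutoff, it bounds the bias and the standard deviation by integrals of absolute values of Fourier transforms. Our inequality (4.1) is an analogue for Sarkar's smooth kernel. Pensky (2014) gives minimax bounds over Sobolev classes and treats sparse mixtures through an effective sample size, a viewpoint we use in §6.4.

Our tools are classical. The calculation in Lemma 4.1 is the one behind the Wiener filter (Wiener, 1949). The quadratic expression in it already appears in (S4.7), where it is obtained through the Cauchy–Schwarz inequality and serves only to choose the kernel. The role of the frequency $\sqrt{\log p}$ is also identified by Sarkar. What we add is that, with Minkowski's inequality, this same expression gives the full rate by a direct estimate. The proofs use none of the statistical results cited above.

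## 3 Methodology

This section recalls the model and writes $PR$ and its estimator as integrals against the same weight.

### 3.1 Gaussian model

We observe $X_j=\mu_j+Z_j$ for $1\le j\le p$. The $Z_j$ are $N(0,1)$, and all the $\mu_j$ and $Z_j$ are independent. Each $\mu_j$ may have its own, arbitrary distribution. This includes Sarkar's class $\mathcal G_1$, in which a fraction $\epsilon_p\in[0,1]$ of the $\mu_j$ have an arbitrary common density $g$ and the rest are zero.

In the enlarged study, the $j$th statistic is $N(\sqrt n\mu_j,1)$ given $\mu_j$. The hypothesis is rejected when its absolute value exceeds $t>0$. Thus

$$PR=1-\frac1p\sum_{j=1}^pE\,\Psi(\mu_j),\qquad \Psi(x)=P\big(|\sqrt n\,x+Z_1|\le t\big).$$

### 3.2 The Fourier estimator

Put $s=t/\sqrt n$. The function $\Psi$ is the convolution of $1_{[-s,s]}$ with the $N(0,1/n)$ density, so

$$\hat\Psi(\xi)=\int e^{i\xi x}\Psi(x)\,dx=\frac{2\sin(s\xi)}{\xi}\,e^{-\xi^2/(2n)}. \tag{3.1}$$

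This function is even and integrable. Fourier inversion and Fubini's theorem give

$$PR=1-\frac1\pi\int_0^\infty\hat\Psi(\xi)\,m(\xi)\,d\xi,\qquad m(\xi)=\frac1p\sum_{j=1}^pE\cos(\xi\mu_j). \tag{3.2}$$

For an even kernel $\omega$, Sarkar's estimator (S4.1)–(S4.2) is

$$\widehat{PR}(\omega)=1-\frac1\pi\int_0^\infty\hat\Psi(\xi)\,\omega(\xi)M(\xi)\,d\xi,\qquad M(\xi)=\frac{e^{\xi^2/2}}p\sum_{j=1}^p\cos(\xi X_j). \tag{3.3}$$

The kernel in (1.1) is

$$\tilde\omega(\xi)=\big(1+e^{\xi^2}/p\big)^{-1}.$$

Since $\tilde\omega M$ is bounded, the integral in (3.3) converges absolutely.

## 4 Estimation of PR

Write $\|W\|=(EW^2)^{1/2}$. We use Minkowski's integral inequality: if $W(\xi)$ is a jointly measurable family of random variables, then $\|\int |W(\xi)|\,d\xi\|\le\int\|W(\xi)\|\,d\xi$ (Folland, 1999, Theorem 6.19).

### 4.1 Estimating PR for arbitrary signals

We begin with the error at one frequency.

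**Lemma 4.1** *Fix $\xi$ and let $v=e^{\xi^2}/p$. Then $EM(\xi)=m(\xi)$, $\operatorname{Var}M(\xi)\le v$, and*

$$\|\tilde\omega(\xi)M(\xi)-m(\xi)\|\le\min(1,\sqrt v).$$

*Proof:* The first claim follows from $E\cos(\xi X_j)=e^{-\xi^2/2}E\cos(\xi\mu_j)$. The second holds because the $\cos(\xi X_j)$ are independent and bounded by $1$. Since $|m|\le1$ and $\tilde\omega=1/(1+v)$,

$$E(\tilde\omega M-m)^2\le(1-\tilde\omega)^2+\tilde\omega^2v=\frac v{1+v}\le\min(1,v).\qquad\square$$

Subtracting (3.2) from (3.3) and applying Minkowski's inequality, we get

$$\big\|\widehat{PR}(\tilde\omega)-PR\big\|\le\frac1\pi\int_0^\infty|\hat\Psi(\xi)|\,\min\Big(1,\frac{e^{\xi^2/2}}{\sqrt p}\Big)\,d\xi. \tag{4.1}$$

The right side does not involve the signals. Estimating it gives the main theorem.

**Theorem 4.1** *Let $n>1$, $t>0$ and $p\ge2$. For all distributions of the $\mu_j$, and in particular uniformly over $\mathcal G_1$,*

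$$MSE\big(\widehat{PR}(\tilde\omega)\big)\le\frac{K_p^2\,n^2}{\log^2p}\,p^{-1/n},\qquad K_p=\frac{4n}{\pi(n-1)}\Big(1+\frac{2t}{(n-1)\sqrt{n\log p}}\Big).$$

The proof is in §6.1. Since $K_p\le K_2$, the bound (1.1) holds with $C(n,t)=K_2^2$. For $n\ge2$ we have $K_p\le\frac8\pi(1+2t)$, so in that range the constant can be taken independent of $n$.

Sarkar's model assumes $n>1$, but the theorem is printed with $n\ge1$. The next result shows that the endpoint must be excluded, and gives the correct order there.

**Proposition 4.1** *Let $n=1$ and $t>0$. For all $p\ge2$ and all distributions of the $\mu_j$, we have $MSE(\widehat{PR}(\tilde\omega))\le C(t)/p$. If all the $\mu_j$ are zero, then*

$$\liminf_{p\to\infty}\ p\cdot MSE\big(\widehat{PR}(\tilde\omega)\big)\ge q(1-q)>0,\qquad q=P(|Z_1|>t).$$

*In particular, (1.1) is false for $n=1$.*

The proof is in §6.2.

### 4.2 Estimating PR for sparse signals

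Sarkar (2010, Theorem 4.2) also states, without proof, a bound for sparse signals with a smooth density. The same integral yields that rate under the conditions below. This subsection is not needed for Theorem 4.1.

Fix $\epsilon_0,A,\alpha,\xi_0>0$ and $0\le\beta<\frac12$, and put $\bar\epsilon=\epsilon_0p^{-\beta}$. Let $\mathcal G_2$ be the subclass of $\mathcal G_1$ in which $\epsilon_p\le\bar\epsilon$ and $|\hat g(\xi)|\le A|\xi|^{-\alpha}$ for $|\xi|\ge\xi_0$. Fix $\delta\in(0,1)$ and a density $r$ supported on $\delta\le|x|\le1$. Following (S4.13)–(S4.15), define

$$\hat\epsilon_p=1-\int r(x)M(\tau x)\,dx,\qquad \tau=\sqrt{2\gamma_0\log p},\qquad \omega^*(\xi)=\Big(1+\frac{\log^\alpha p}{p\bar\epsilon^{\,2}}\,e^{\xi^2}\Big)^{-1},$$

$$\widehat{PR}(\omega^*,\hat\epsilon_p)=\widehat{PR}(\omega^*)-\frac{1-\hat\epsilon_p}{\pi}\int_0^\infty\big(1-\omega^*(\xi)\big)\hat\Psi(\xi)\,d\xi.$$

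We depart from the printed statement in three ways. The correction term is subtracted, as the bias formula (S4.10) requires, whereas (S4.14) has a plus sign. The upper limit $\bar\epsilon$ replaces $\epsilon_p$ in the kernel and in the bound. Finally, we fix the tuning parameter in the range $0<\gamma_0<\frac12-\beta$.

Here and in the corresponding proofs, $C$ denotes a constant depending only on the fixed parameters.

**Lemma 4.2** *For all large $p$, uniformly over $\mathcal G_2$, we have $\|\hat\epsilon_p-\epsilon_p\|\le C\bar\epsilon\,(\log p)^{-\alpha/2}$.*

**Theorem 4.2** *Let $n>1$ and $t>0$. For all large $p$, uniformly over $\mathcal G_2$,*

$$MSE\big(\widehat{PR}(\omega^*,\hat\epsilon_p)\big)\le\frac{C\,n^2}{\log^{2+\alpha(1-1/n)}p}\ \bar\epsilon^{\,2(1-1/n)}\,p^{-1/n}.$$

The proofs are in §6.3 and §6.4.

## 5 Further research

Independence across hypotheses enters Theorem 4.1 only through the variance of $M(\xi)$. If a dependent model satisfies $\operatorname{Var}M(\xi)\le\kappa e^{\xi^2}/p$ for all $\xi$ and some $\kappa\ge1$, the same proof gives the same bound multiplied by $\kappa$. It would be useful to know which values of $\kappa$ are realistic for gene expression data. We have not addressed the minimax and adaptation questions raised in §6 of Sarkar (2010).

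## 6 Appendix

### 6.1 Proof of Theorem 4.1

Let $N>1$ be real, put $v=e^{\xi^2}/N$, and define $K_N$ by the formula in the theorem. We show that

$$\frac1\pi\int_0^\infty|\hat\Psi(\xi)|\min(1,\sqrt v)\,d\xi\le\frac{K_N\,n}{\log N}\,N^{-1/(2n)}. \tag{6.1}$$

By (4.1), the theorem follows on taking $N=p$ and squaring.

Put $a=\frac1{2n}$, $b=\frac{n-1}{2n}$ and $h(\xi)=|\sin(s\xi)|/\xi$. By (3.1), $|\hat\Psi|=2N^{-a}\,h\,v^{-a}$. Let $T=\sqrt{\log N}$ and $u=|\xi-T|$, so that

$$|\log v|=|\xi^2-T^2|\ge Tu.$$

For $\xi\ge T$ we have $v\ge1$ and $Th\le1$. For $0<\xi<T$ we have $v<1$ and $Th=\xi h+uh\le1+su$. Therefore

$$T\,h\,v^{-a}\min(1,\sqrt v)\le\begin{cases}e^{-aTu},&\xi\ge T,\\[2pt](1+su)\,e^{-bTu},&0<\xi<T.\end{cases}$$

Hence the left side of (6.1) is at most

$$\frac{2N^{-a}}{\pi T}\int_0^\infty\Big[e^{-aTu}+(1+su)e^{-bTu}\Big]du=\frac{2N^{-a}}{\pi T^2}\Big(\frac1a+\frac1b+\frac s{b^2T}\Big).$$

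The last bracket equals $\frac{2n^2}{n-1}\big(1+\frac{2s}{(n-1)T}\big)$, which gives (6.1). $\square$

### 6.2 Proof of Proposition 4.1

Let $\chi=1_{[-t,t]}$. For $n=1$ we have $e^{\xi^2/2}\hat\Psi=\hat\chi$, so

$$\widehat{PR}(\tilde\omega)=1-\frac1p\sum_{j=1}^pf_p(X_j),\qquad \hat f_p=\tilde\omega\hat\chi.$$

Since $0\le\tilde\omega\le1$ and $\tilde\omega\to1$ pointwise as $p\to\infty$, Plancherel's theorem gives $\int f_p^2\le2t$ and $\int(f_p-\chi)^2\to0$.

Suppose all the $\mu_j$ are zero. The normal density is bounded, so $\|f_p(Z_1)-\chi(Z_1)\|\to0$. Hence

$$p\cdot MSE\ge\operatorname{Var}f_p(Z_1)\longrightarrow\operatorname{Var}\chi(Z_1)=q(1-q).$$

For the upper bound, every $X_j$ has a density bounded by $(2\pi)^{-1/2}<\frac12$. The variance of the estimator is therefore at most $t/p$. With $v=e^{\xi^2}/p$ and $T=\sqrt{\log p}$, we have $|\hat\Psi|\le2t/\sqrt{pv}$. So the absolute bias is at most

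$$\frac{2t}{\pi\sqrt p}\int_0^\infty\frac{\sqrt v}{1+v}\,d\xi\le\frac{2t}{\pi\sqrt p}\int_{-\infty}^\infty e^{-T|\xi-T|/2}\,d\xi=\frac{8t}{\pi\sqrt{p\log p}}.\qquad\square$$

### 6.3 Proof of Lemma 4.2

Let $G=\operatorname{Re}\hat g$, so that $m=1-\epsilon_p+\epsilon_pG$. Then

$$\hat\epsilon_p-\epsilon_p=\int r(x)\,\big(m-M-\epsilon_pG\big)(\tau x)\,dx.$$

Once $\delta\tau\ge\xi_0$, Minkowski's inequality and Lemma 4.1 give

$$\|\hat\epsilon_p-\epsilon_p\|\le p^{\gamma_0-1/2}+A\bar\epsilon\,(\delta\tau)^{-\alpha}.$$

The claim follows because $\gamma_0-\frac12<-\beta$. $\square$

### 6.4 Proof of Theorem 4.2

Put $\sigma=\bar\epsilon\,(\log p)^{-\alpha/2}$ and $N=p\sigma^2$, so that $\log N\sim(1-2\beta)\log p$. Let $v=e^{\xi^2}/N$ and $w=\min(1,\sqrt v)$. Then $\omega^*=1/(1+v)$. With $G$ as in §6.3,

$$\widehat{PR}(\omega^*,\hat\epsilon_p)-PR=\frac1\pi\int_0^\infty\hat\Psi\,D\,d\xi,\qquad D=\omega^*(m-M)+(1-\omega^*)(\hat\epsilon_p-\epsilon_p+\epsilon_pG).$$

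Lemma 4.1 gives $\|m-M\|\le\sigma\sqrt v$. Also $\omega^*\sqrt v\le w$ and $1-\omega^*\le w^2\le w$. Together with Lemma 4.2, these yield

$$\|D\|\le w\,\big(C\sigma+\bar\epsilon\,w|G|\big).$$

If $\xi^2\le\frac12\log N$, then $w|G|\le N^{-1/4}$. Otherwise, for large $p$, we have $w|G|\le A(\frac12\log N)^{-\alpha/2}$. In both cases $\bar\epsilon\,w|G|\le C\sigma$, so $\|D\|\le C\sigma w$.

Minkowski's inequality and (6.1) now give

$$MSE\big(\widehat{PR}(\omega^*,\hat\epsilon_p)\big)\le\frac{Cn^2\sigma^2N^{-1/n}}{\log^2N}\le\frac{Cn^2\,\sigma^{2(1-1/n)}\,p^{-1/n}}{\log^2p}.$$

Substituting the value of $\sigma$ completes the proof. $\square$

## References

[1] Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* **15** 69–98.

[2] Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

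[3] Efron, B. (2007). Size, power and false discovery rates. *Ann. Statist.* **35** 1351–1377.

[4] Faridani, S. (2024). Testing for underpowered literatures. arXiv:2406.13122, revised 2026.

[5] Folland, G. B. (1999). *Real Analysis: Modern Techniques and Their Applications.* 2nd ed. Wiley.

[6] Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. Roy. Statist. Soc. Ser. B* **70** 461–493.

[7] Pensky, M. (2014). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. arXiv:1411.1660.

[8] Sarkar, A. (2010). *Power Prediction in Large-scale Multiple Testing: A Fourier Approach.* Ph.D. thesis proposal, Department of Statistics, Carnegie Mellon University.

[9] Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* MIT Press.
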